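# Contextual Bandits with an Unknown Link: The Polynomial-Time Regret Is $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear bandit, the mean reward of an arm is a monotone link function of a linear score. Regret $\tilde O(\sqrt T)$ is attainable in polynomial time when the link is known and its slope is bounded below, and in exponential time when the link is unknown. We determine what polynomial-time algorithms can achieve with an unknown link and arbitrary contexts. For $K$ arms in $d$ dimensions, we give an algorithm with regret $\tilde O(K^{2/3}d^{1/3}T^{2/3})$. It needs no lower bound on the slope and depends only logarithmically on the Lipschitz constant. Under the noisy XOR (sparse LPN) assumption, the exponent $2/3$ is optimal, even with two arms, i.i.d. contexts, a bi-Lipschitz link, and full feedback. The algorithm reduces bandit regret to *step calibration* on adaptively constructed groups.

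## 1 Introduction

Consider a service that shows each visitor one of $K$ items. It models the chance of a click as $u(\langle w,x\rangle)$, where $x$ describes the visitor and the item. The service may be confident that a higher score means more clicks, yet have no reason to think that the link $u$ is logistic or has any other particular shape. This appears harmless, because the best item maximizes $\langle w,x\rangle$ whatever the link is.

> *Can a bandit algorithm do without knowledge of the link? What does this cost if the algorithm must run in polynomial time?*

Statistically, it costs little. EXP4 [4], run over a net of weight vectors, has regret $\tilde O(\sqrt{KdT})$, but takes exponential time. Kang et al. [5] call the problem the *single-index bandit*. They obtain $\tilde O(\sqrt T)$ regret efficiently when the arms are drawn independently from a known smooth density. Algorithms for a known link need no such assumption and allow adversarial contexts [2, 3]. To our knowledge, the corresponding problem for an unknown link has remained open.

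In this work, we settle its dependence on $T$.

**Theorem 1.1.** *There is a polynomial-time algorithm that, for every nondecreasing $L$-Lipschitz link and adaptively chosen contexts, has expected regret*
$$O\big(K^{2/3}d^{1/3}T^{2/3}\,\log^3T\,\log^{2/3}(LT)\big).$$

**Theorem 1.2.** *Suppose noisy XOR is hard (Assumption 2), and fix constants $C,c>0$. No polynomial-time algorithm has expected regret $O((d\kappa)^C\,T^{2/3-c})$ for all $d,\kappa,T$ on all two-armed instances whose link has slopes in $[1/\kappa,4]$. This holds even if the pairs of contexts are i.i.d. from a known distribution and both rewards are revealed in every round.*

| | Known link | Unknown link |
|---|---|---|
| Unlimited time | $\sqrt T$ | $\sqrt T$ [4] |
| Polynomial time | $\sqrt T$ [2, 3] | $T^{2/3}$ (this work) |

*Table 1: Optimal dependence of regret on $T$ for bi-Lipschitz links, up to $T^{o(1)}$. The new lower bound is conditional on Assumption 2.*

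The algorithm builds on the main idea of Balakrishnan, Haghtalab, Hsu, Lee, and Zhao [1]. They ask a predictor to be unbiased on its *sublevel* sets within each group, with an error that adapts to the size of the group. Functions of bounded variation are mixtures of steps, so this controls every such function of the prediction without the cost of full calibration.

Here the function to be controlled is the unknown inverse link, and the saving determines the regret exponent. To obtain regret $\varepsilon T$ with $\varepsilon=T^{-1/3}$, we can spend only about $\varepsilon^{-2}$ rounds on arms that look clearly bad. Estimating their means to average error $\varepsilon$ takes $\varepsilon^{-3}$ samples. We show that step calibration lets us discard them safely with $\tilde O(\varepsilon^{-2})$.

### 1.1 Related Works

**Bandits with a link function.** Dey, Bhore, and Ghosh [6] treat non-monotone links in the model of [5]. Other recent works study nonparametric single-index rewards under conditions on the covariate distribution [7], multi-index rewards [8], and a fixed spherical action set [9]. For adversarial contexts and a *known* link whose slope may vanish, Foster and Rakhlin [10] obtain dimension-free $T^{3/4}$ regret efficiently. Our exploration rates resemble their inverse-gap weights. Diakonikolas et al. [11] allow more general rewards that respect a linear ranking, but guarantee only an advantage over random play.

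**Single-index models and calibration.** Correlating residuals with $\langle w,x\rangle-u^{-1}(p)$ goes back to the Isotron [12, 13], and was connected to omniprediction in [14, 15]. Step calibration was introduced in [16, 17] and extended to groups in [1]. We enforce it by a standard form of defensive forecasting [18, 19]. Our groups draw on outlier removal [20] and on layered uncertainty weighting [21]. Lemma 4.4 is an online counterpart of an argument used for Lewis weights [22].

**Hardness.** Hiding a conjunction in high-order parities is a technique from lower bounds for evolvability and Massart noise [23, 24]. Computational hardness of learning noisy halfspaces is proved in [25, 26]. Those results give the learner one label per point. Our instances repeat each context many times, so we must also hide higher moments of its reward gap. For this we use moment matching, in the style of [27].

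## 2 Models and Preliminaries

### 2.1 Single-Index Bandits

In round $t\le T$, an adversary who sees the history presents contexts $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\mathbb R^d$. The learner plays an arm $a_t$ and receives $y_t\in[0,1]$ with conditional mean $\eta_{t,a_t}$.

**Assumption 1.** We have $\eta_{t,a}=u(\langle w,x_{t,a}\rangle)$, where $\|w\|\le1$ and $u:[-1,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz.

The learner knows $T\ge2$ and the integer $L\ge1$, but neither $w$ nor $u$. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t\le T}\big(\max_a\eta_{t,a}-\eta_{t,a_t}\big).$$
Polynomial time means polynomial in $T$, $K$, $d$, and the bit length of the inputs.

### 2.2 Step Calibration

Our basic component is a *forecaster*, which runs for at most $T$ steps. In step $t$ it receives an adaptively chosen $x_t$ in the unit ball and draws a forecast $p_t\in\Gamma=\{0,1/T,\dots,1\}$. It then sees $y_t\in[0,1]$, whose mean given the past, $x_t$, and $p_t$ is $\eta_t=u(\langle w,x_t\rangle)$. Write $r_t=\eta_t-p_t$. A *query* draws a forecast without changing the forecaster's state.

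The loss of a forecast at threshold $v$ is
$$\ell_v(p,\eta)=(\eta-v)_+\mathbf 1[p\le v]+(v-\eta)_+\mathbf 1[p>v].$$

A *group* is a sequence of weights $\alpha_t\in[0,1]$. Its size $|\alpha|$ is the number of nonzero weights. For an affine function $f$, let $\|f\|$ be the Euclidean norm of its $d+1$ coefficients.

**Definition 2.1 (Step Calibration on a Group).** The forecasts are $(\varepsilon,M)$-step calibrated on $\alpha$ if, for every $v$ and every affine $f$,
$$\Big|\sum_t\alpha_tr_t\mathbf 1[p_t\le v]\Big|\le M,\qquad \Big|\sum_t\alpha_tr_t\mathbf 1[p_t\ge v]\Big|\le M,\tag{1}$$
$$\Big|\sum_t\alpha_tr_tf(x_t)\Big|\le\varepsilon\sum_t\alpha_t|f(x_t)|+\frac{\|f\|}{2LT}.\tag{2}$$

Condition (2) is a form of multiaccuracy. Its error is relative to the size of $f$ on the group, so it remains useful when all scores in the group are very close together.

## 3 Reducing Bandits to Step Calibration

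We first reduce regret to threshold losses, and then reduce threshold losses to Definition 2.1.

### 3.1 From Regret to Threshold Losses

Call a forecaster *$R$-accurate*, for $R\ge1$, if with probability at least $1-T^{-3}$,
$$\sum_{t\le n}\ell_v(p_t,\eta_t)\le R\sqrt n\qquad\text{for all }n\le T\text{ and }v\in[0,1].$$

Algorithm 1 performs a binary search for the best mean reward. Arms that survive longer are cheaper to explore, and it explores them more often.

> **Algorithm 1.** Fix a depth $H\ge 1$ and let $N=2^H-1$. Keep a separate forecaster for each dyadic subinterval of $[0,1]$ of length $2^{-h}$, for $0\le h<H$. In round $t$:
>
> 1. Set $I_0=[0,1]$ and $A_0=[K]$. For $h=0,\dots,H-1$, let $v_h$ be the midpoint of $I_h$. Query the forecaster of $I_h$ on each $a\in A_h$, obtaining $p_{h,a}$.
>    - If some $p_{h,a}>v_h$, let $A_{h+1}$ consist of these arms and let $I_{h+1}$ be the upper half of $I_h$.
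>    - Otherwise let $A_{h+1}=A_h$ and let $I_{h+1}$ be the lower half.
> 2. Draw a depth $h<H$ with probability $\gamma_h=2^h/N$, and draw $a_t$ uniformly from $A_h$.
> 3. Let the forecaster of $I_h$ draw a fresh forecast for $x_{t,a_t}$. Play $a_t$, and update only this forecaster with $y_t$.

**Theorem 3.1.** *With $R$-accurate forecasters and a suitable depth $H$, Algorithm 1 has regret $O((KRT)^{2/3}\log T)$.*

Let $E_{t,h}=\sum_{a\in A_h}\ell_{v_h}(p_{h,a},\eta_{t,a})$ be the total loss of the depth-$h$ queries in round $t$.

**Lemma 3.2.** *Every $a\in A_h$ satisfies $\max_b\eta_{t,b}-\eta_{t,a}\le2^{-h}+\sum_{i<h}E_{t,i}$.*

*Proof.* Write $I_h=[v^-,v^+]$. Either $v^-=0$, or $v^-=v_i$ for some $i<h$ with $p_{i,a}>v_i$. So $\eta_{t,a}$ is at least $v^-$ minus the losses of arm $a$ at depths $i<h$.

Now let $b\ne a$. If $b\notin A_h$, it was dropped at some depth $i<h$, where $p_{i,b}\le v_i\le v^-$. If $b\in A_h$, then either $v^+=1$, or $v^+=v_i$ for some $i<h$ with $p_{i,b}\le v_i$. In each case $\eta_{t,b}$ is at most $v^+$ plus the losses of arm $b$ at depths $i<h$. Subtract the two bounds. ∎

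*Proof of Theorem 3.1.* Let $N_*=(T/(KR)^2)^{1/3}$. The claim is trivial if $N_*<1$. Otherwise take the largest $H$ with $N\le N_*$, so that $N\ge N_*/3$. Lemma 3.2 gives
$$\mathrm{Reg}\le HT/N+\sum_{h<H}\mathbb E\sum_tE_{t,h}.$$

Condition on the history, the contexts, $I_h$, and $A_h$. Each arm of $A_h$ is passed to the forecaster of $I_h$ with probability at least $\gamma_h/K$. Its fresh forecast has the same law as $p_{h,a}$. Hence $\mathbb E\sum_tE_{t,h}$ is at most $K/\gamma_h$ times the expected total loss of the depth-$h$ forecasters, each measured at its own midpoint.

These $2^h$ forecasters take $\gamma_hT$ steps in total, in expectation. By accuracy, Cauchy–Schwarz, and Jensen's inequality,
$$\mathbb E\sum_tE_{t,h}\le\frac K{\gamma_h}\Big(R\sqrt{2^h\gamma_hT}+2^hT^{-2}\Big)\le2KR\sqrt{NT}.$$
Thus $\mathrm{Reg}\le H(T/N+2KR\sqrt{NT})\le5H(KRT)^{2/3}$. ∎

### 3.2 From Threshold Losses to Step Calibration

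Extend $u$ continuously to $\mathbb R$ with slope $1$ outside $[-1,1]$, and set $u^{-1}(q)=\min\{z:u(z)=q\}$. This function is increasing and maps $[-1,2]$ into $[-3,3]$. Fix $v\in[0,1]$. For $\varepsilon\in[1/T,1]$ and $p\in[0,v]$, define
$$\psi_\varepsilon(p)=u^{-1}(v+\varepsilon)-u^{-1}(p-\varepsilon)\in\Big[\frac2{LT},\,6\Big].\tag{3}$$
The function $\psi_\varepsilon$ is decreasing. It measures the distance from a forecast to the threshold in units of score.

**Lemma 3.3.** *Let $I\subseteq\Gamma\cap[0,v]$ be an interval on which $\psi_\varepsilon$ varies by a factor of at most two. Let $\alpha$ be supported on steps with $p_t\in I$. If the forecasts are $(\varepsilon,M)$-step calibrated on $\alpha$, then*
$$\sum_t\alpha_t(\eta_t-v)_+\le3\varepsilon|\alpha|+2M+1.$$

*Proof.* Let $s=\min_I\psi_\varepsilon$ and $f(x)=\langle w,x\rangle-u^{-1}(v+\varepsilon)$, so $\|f\|\le4$. For steps with $p_t\in I$, write $f_t=f(x_t)$ and $\psi_t=\psi_\varepsilon(p_t)\in[s,2s]$. We claim that
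$$r_t(f_t+\psi_t)-\varepsilon|f_t|\ \ge\ s\big[(\eta_t-v)_+-3\varepsilon\big].\tag{4}$$

If $f_t>0$, then $r_t\ge\eta_t-v\ge\varepsilon$. The left side equals $(r_t-\varepsilon)f_t+r_t\psi_t$, which is at least $s(\eta_t-v)$.

If $f_t\le0$, then $\eta_t\le v+\varepsilon$, so the right side is at most $-2\varepsilon s$. The left side equals $(r_t+\varepsilon)(f_t+\psi_t)-\varepsilon\psi_t$. With $z=\langle w,x_t\rangle$ and $z'=u^{-1}(p_t-\varepsilon)$, the product is $(u(z)-u(z'))(z-z')\ge0$. This proves (4).

On $I$, the function $\psi_\varepsilon$ is a nonnegative combination of steps $\mathbf 1[p\le q]$ whose coefficients sum to $\max_I\psi_\varepsilon\le2s$. So (1) gives $\sum_t\alpha_tr_t\psi_t\le2sM$. By (2) and (3),
$$\sum_t\alpha_t(r_tf_t-\varepsilon|f_t|)\le2/(LT)\le s.$$
Multiply (4) by $\alpha_t$, sum over $t$, and divide by $s$. ∎

By (3), only $O(\log(LT))$ such intervals are needed to cover $\Gamma\cap[0,v]$. They depend on the unknown link, so the forecaster will prepare for every interval.

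## 4 Step Calibration via Online Multi-objective Learning

**Theorem 4.1.** *There is a polynomial-time $R$-accurate forecaster with $R=O(\sqrt d\,\log^{5/2}T\,\log(LT))$.*

Theorem 1.1 follows from Theorems 3.1 and 4.1. To prove Theorem 4.1, we build groups in which no context has high leverage (Lemma 4.2). We then control polynomially many tests (Lemma 4.3) and show that they imply step calibration on every group (Lemma 4.4).

### 4.1 Constructing the Groups

Let
$$J=\lceil\log_4T\rceil,\qquad \sigma_j=2^{j-J},\qquad \lambda=(2LT^2)^{-2},\qquad D=8(d+1)\ln(1+2T/\lambda).$$
Write $\tilde x=(x,1)$ and $\|z\|_{W}^2=z^\top Wz$. There is a group $(I,j)$ for every interval $I\subseteq\Gamma$ and level $j\in\{0,\dots,J\}$. Each group keeps its own matrix $W$, initially $\lambda\,\mathrm{Id}$.

Given $x_t$ and a candidate forecast $p$, assign weights as follows. For each $I\ni p$, visit the levels $j=0,1,\dots,J$ in order. At level $j$, assign the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
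$$\|\alpha\tilde x_t\|_{W^{-1}}\le\sigma_j.$$
Stop after the first level at which $\alpha=1$, and say that the step *settles* there. All other weights are zero.

Once $p_t$ is drawn, each group records its weight $\alpha_t$, sets $\phi_t=\alpha_t\tilde x_t$, and updates $W_{t+1}=W_t+\phi_t\phi_t^\top$.

Fix a time $n$. Let $n_I$ count the steps $t\le n$ with $p_t\in I$, and let $n_{I,j}$ be the size of group $(I,j)$ at that time.

**Lemma 4.2.** *We have $\sigma_jn_{I,j}\le2\sqrt{Dn_I}$. At most $\sqrt{Dn_I}$ steps with $p_t\in I$ settle at no level of $I$.*

*Proof.* A step with $0<\alpha_t<1$ at level $j$ multiplies $\det W$ by at least $1+\sigma_j^2/4\ge e^{\sigma_j^2/8}$. The determinant never decreases, and it grows by at most $(1+2T/\lambda)^{d+1}$ overall. So at most $D/\sigma_j^2$ steps pass through level $j$ without settling.

Hence $n_{I,j}\le4D/\sigma_j^2$ for $j\ge1$. The same holds for $j=0$ because $T\le\sigma_0^{-2}$. Combining this with $n_{I,j}\le n_I$ proves the first claim. Since $\sigma_J=1$, at most $\min(D,n_I)\le\sqrt{Dn_I}$ steps never settle. ∎

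### 4.2 The Tests

A *test* $c$ assigns a value $c_t(p)\in[-1,1]$ to each candidate forecast at step $t$. The value may depend on the past and on $x_t$. The next lemma is standard, and its proof is in Appendix A.

**Lemma 4.3.** *For any $\mathrm{poly}(T)$ efficiently computable tests, there are a polynomial-time forecaster and a number $1\le B=O(\log T)$ with the following property. With probability at least $1-T^{-3}$, every test and every $n\le T$ satisfy*
$$\Big|\sum_{t\le n}c_t(p_t)r_t\Big|\le B\Big(1+\sum_{t\le n}c_t(p_t)^2\Big)^{1/2}.$$

For each group $(I,j)$, we use the tests
$$\alpha_t\mathbf 1[p\le v],\qquad\alpha_t\mathbf 1[p\ge v],\qquad \mathbf 1[i<t]\,\frac{\phi_i^\top W_t^{-1}\phi_t}{\sigma_j},\tag{5}$$
for all $v\in\Gamma$ and $i\le T$. Here $\alpha_t$ and $\phi_t$ are the values that the candidate $p$ would produce. Tests of the last kind are bounded by $\sigma_j\le1$, by Cauchy–Schwarz and $W_t\succeq W_i$. There are $O(T^3\log T)$ tests in total. Our forecaster is the one that Lemma 4.3 provides for them.

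**Lemma 4.4.** *On the event of Lemma 4.3, at every time $n$, the forecasts are $(2B\sigma_j,\,2B\sqrt{n_I})$-step calibrated on every group $(I,j)$.*

*Proof.* We may assume $n_I\ge1$. The first two kinds of tests give (1), since $1+n_{I,j}\le4n_I$.

For (2), the Sherman–Morrison formula and $\|\phi_t\|_{W_t^{-1}}\le1$ give
$$\sum_{t>i}(\phi_i^\top W_t^{-1}\phi_t)^2\le2\sum_{t>i}\phi_i^\top(W_t^{-1}-W_{t+1}^{-1})\phi_i\le2\sigma_j^2.$$
By Lemma 4.3, the numbers $e_i=\sum_{i<t\le n}r_t\,\phi_i^\top W_t^{-1}\phi_t$ therefore satisfy $|e_i|\le2B\sigma_j$.

Substitute $W_t=\lambda\,\mathrm{Id}+\sum_{i<t}\phi_i\phi_i^\top$ into $\phi_t=W_tW_t^{-1}\phi_t$. Multiplying by $r_t$ and summing gives
$$\sum_{t\le n}r_t\phi_t=\sum_{i\le n}e_i\phi_i+\lambda\sum_{t\le n}r_tW_t^{-1}\phi_t.$$
Since $\|W_t^{-1}\phi_t\|\le\lambda^{-1/2}$, the last term has norm at most $T\sqrt\lambda=1/(2LT)$. Taking the inner product with the coefficients of $f$ proves (2). ∎

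*Proof of Theorem 4.1.* Work on the event of Lemma 4.3, and fix $n$ and $v$. Let $\varepsilon_j=2B\sigma_j$, which is at least $1/T$.

For each $j$ with $\varepsilon_j\le1$, the function $\lfloor\log_2\psi_{\varepsilon_j}\rfloor$ is monotone and takes at most $S=O(\log(LT))$ values, by (3). So $\Gamma\cap[0,v]$ splits into at most $(J+1)S$ intervals on which all these functions are constant.

Fix one such interval $I$ with $n_I\ge1$. By Lemmas 3.3 and 4.4, the steps that settle at level $j$ of $I$ have total loss at most
$$3\varepsilon_jn_{I,j}+4B\sqrt{n_I}+1.$$
This bound is trivially valid when $\varepsilon_j>1$. Sum over the levels and add the unsettled steps. Lemma 4.2 gives
$$\sum_{t\le n:\,p_t\in I}(\eta_t-v)_+\le18(J+1)B\sqrt{Dn_I}.$$
By Cauchy–Schwarz over the intervals, the steps with $p_t\le v$ have total loss at most $18(J+1)^{3/2}B\sqrt{DSn}$.

For the steps with $p_t>v$, replace $w,\ u(z),\ p_t,\ v$ by $-w,\ 1-u(-z),\ 1-p_t,\ 1-v$. This negates the residuals and preserves (1) and (2), so the same bound applies. We may thus take $R=36(J+1)^{3/2}B\sqrt{DS}$, which has the stated order. ∎

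## 5 Hardness of Improving the Exponent

A *literal* is a pair $(i,\pm)$ with $i\in[n]$. Its value under $s\in\{\pm1\}^n$ is $\pm s_i$. A *$k$-tuple* is a sequence of $k$ literals on distinct variables, and $\chi_s$ denotes the product of their values. In this section $n$ is the number of variables, and asymptotics are as $n\to\infty$.

**Assumption 2 (Noisy XOR).** For every constant $b$, there are an odd constant $k\ge3$ and a constant $\rho\in(0,1)$ with the following property. No randomized polynomial-time algorithm, given $n^b$ tuples, distinguishes these two cases with success probability $1-o(1)$:

- *Null:* the $k$-tuples are independent and uniform.
- *Planted:* $s$ is uniform, and given $s$ the $k$-tuples are independent with density $1+\rho\chi_s$ relative to uniform.

This is the usual sparse LPN assumption, with each label absorbed into the signs of the literals. It goes back to [28, 29]. Known polynomial-time algorithms need about $n^{k/2}$ tuples, and statistical algorithms provably do [30].

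Suppose that an algorithm contradicts Theorem 1.2 with constants $C,c$. Choose an integer $b\ge3$ with $c(3b-2)>C+1$. Take $k$ and $\rho$ from Assumption 2 for the exponent $b+1$. Set
$$m=k+1,\qquad N=n^b,\qquad T=n^{3b-2},\qquad\Delta=\frac1{16mN}.$$

The instances will have $N$ *cells*, each a pair of arms whose means differ by order $\Delta$. Every cell occupies its own short piece of the link, so its gap can be set separately. No cell is visited often enough to be learned on its own. We show that pooling information across cells would solve noisy XOR.

### 5.1 The Instances

Fix $s$. For an $m$-tuple $\pi$ with literal values $z_1,\dots,z_m$, define
$$\zeta(\pi)=\sum_lz_l+m-1,\qquad\bar\chi(\pi)=\frac1m\sum_l\prod_{l'\ne l}z_{l'},\qquad\theta(\pi)=\frac{1+\bar\chi(\pi)}2.$$
We have $\bar\chi=(\prod_lz_l)(\frac1m\sum_lz_l)$, and $m$ is even. So there are two cases.

- If every $z_l=-1$, then $\zeta=-1$ and $\theta=0$.
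- Otherwise, $1\le\zeta<2m$ and $\theta\ge1/m$.

For uniform $\pi$, the first case has probability $2^{-m}$, and $\mathbb E\theta=1/2$.

**Lemma 5.1.** *There are a rational constant $\tau\in(0,1/2)$ and a finitely supported rational distribution $P$ on $[\tau,1]$, with mean at least $1/2$, such that the following holds. For every $\theta\in[1/m,1]$, some distribution $P_\theta$ on $[\tau,1]$ has the same first $b$ moments as $(1-\theta)\delta_{-\tau}+\theta P$.*

The proof is in Appendix B. Set $P_0=\delta_{-\tau}$. Let $\bar P=\frac12(P+\delta_{-\tau})$, and let $\bar g>0$ be its mean.

Independently for each $j\in[N]$, draw a uniform $m$-tuple $\pi_j$ and a gap $g_j\sim P_{\theta(\pi_j)}$. Then $g_j$ has the sign of $\zeta_j=\zeta(\pi_j)$, and
$$\mathbb Eg_j=\bar g,\qquad\mathbb E|g_j|=\bar g+2\tau2^{-m}.\tag{6}$$

Let $\Psi(\pi)\in\mathbb Z^{n+1}$ be the signed indicator vector of the literals of $\pi$, followed by $m-1$. With $\mu_j=\frac14+\frac j{2N}$, define
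$$w=\tfrac12\big(1,\ s/n,\ 1/n\big),\qquad x^{j,a}=\big(\mu_j,\ a\Delta n\,\Psi(\pi_j)\big),\quad a\in\{\pm1\}.$$
These vectors lie in the unit ball of $\mathbb R^{n+2}$, and $\langle w,x^{j,a}\rangle=(\mu_j+a\Delta\zeta_j)/2$.

Let $u$ be the piecewise linear function with $u(-1)=0$, $u(1)=1$, and
$$u\big((\mu_j\pm\Delta|\zeta_j|)/2\big)=\mu_j\pm\Delta|g_j|.$$
Its slope inside cell $j$ is $2|g_j|/|\zeta_j|\in[\tau/m,2]$. Between cells, the slope is in $[1,4]$. The two outer slopes tend to $2/9$ and $2/5$. So for large $n$, all slopes lie in $[1/\kappa,4]$ for the constant $\kappa=m/\tau$.

Each round presents the two arms of an independent, uniformly random cell $j_t$. Arm $a$ has an independent Bernoulli reward with mean $u(\langle w,x^{j_t,a}\rangle)=\mu_{j_t}+a\Delta g_{j_t}$. The algorithm is given the list of all $N$ pairs and sees both rewards. We call this the *ideal experiment*.

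### 5.2 Simulating the Instances

By a Chernoff bound, with probability $1-o(1)$ no cell is visited more than $2T/N$ times. Fix such a sequence of visits, and let $O_j$ denote all the rewards of cell $j$. For a distribution $G$ on $[-1,1]$, let $\Lambda_G$ be the density of $O_j$ when its gap is drawn from $G$, relative to its law at gap zero. Write $\Lambda_g$ for $\Lambda_{\delta_g}$. The next lemma is also proved in Appendix B.

**Lemma 5.2.**

*(a) If $G$ and $G'$ share their first $q\ge0$ moments, the two laws of $O_j$ are within total variation distance $2n^{-q-1}$.*

*(b) Under any $G$, with probability $1-e^{-\Omega(n)}$, we have $\sup_{|g|\le1}|\Lambda_g(O_j)-1|=O(n^{-1/2})$.*

The *simulation* draws the sequence of visits. It then builds each cell from one input $k$-tuple, without knowing $s$:

1. Draw $g'_j\sim\bar P$, and draw $O_j$ with gap $g'_j$.
2. Evaluate $\beta=(\Lambda_P-\Lambda_{-\tau})/(\Lambda_P+\Lambda_{-\tau})$ at $O_j$, and clip it to $[-\rho,\rho]$.
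3. With probability $(1-\beta/\rho)/2$, negate the first literal of the input tuple.
4. Insert a uniform literal on an unused variable at a uniform position. Call the result $\pi_j$.

It then runs the bandit algorithm on these contexts and rewards. All of this takes polynomial time.

**Lemma 5.3.** *In the planted case, for every $s$, the simulated contexts and rewards are within total variation distance $o(1)$ of those in the ideal experiment.*

*Proof.* Condition on a visit sequence as above. Given $O_j$, the tuple has density $1+\beta\chi_s$ after step 3 and density $1+\beta\bar\chi$ after step 4. By Lemma 5.2(b), clipping occurs with probability $e^{-\Omega(n)}$. Up to this error, $(\pi_j,O_j)$ has density
$$\Lambda_{\bar P}\,(1+\beta\bar\chi(\pi))=(1-\theta(\pi))\Lambda_{-\tau}+\theta(\pi)\Lambda_P.$$
In the ideal experiment its density is $\Lambda_{P_{\theta(\pi)}}$. By Lemmas 5.1 and 5.2(a), the distance between the two is at most $2n^{-b-1}$. The $n^b$ cells are independent, so the total distance is $O(1/n)$. ∎

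*Proof of Theorem 1.2.* Let $Z$ be the statistic $\frac1{\Delta T}\sum_t(y_t-\mu_{j_t})$, clipped to $[-1,1]$.

*Planted case.* In the ideal experiment, the unclipped statistic is $\frac1T\sum_ta_tg_{j_t}\in[-1,1]$ plus a sum of martingale differences. That sum has second moment at most $1/(\Delta^2T)=O(n^{2-b})=o(1)$. The regret in round $t$ is $\Delta(|g_{j_t}|-a_tg_{j_t})$. Therefore
$$\mathbb EZ=\mathbb E|g_1|-\frac{\mathrm{Reg}}{\Delta T}+o(1).$$
The assumed regret bound gives $\mathrm{Reg}/(\Delta T)=O(n^{C+2/3-c(3b-2)})=o(1)$. By (6) and Lemma 5.3, for every $s$ the simulation has
$$\mathbb EZ\ge\bar g+2\tau2^{-m}-o(1).$$

*Null case.* Now the tuples $\pi_j$ are uniform and independent of all gaps and rewards. The same martingale bound gives $\mathbb EZ=\frac1T\sum_t\mathbb E[a_tg'_{j_t}]+o(1)$.

Fix a visit sequence as above and a round $t$. Replace the rewards of cell $j_t$ by independent rewards with gap zero. By Lemma 5.2(a) with $q=0$, this changes $\mathbb E[a_tg'_{j_t}]$ by $O(1/n)$. After the replacement $a_t$ is independent of $g'_{j_t}$, so the expectation is at most $\bar g$. Hence
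$$\mathbb EZ\le\bar g+o(1).$$

Repeat the simulation $n$ times on fresh tuples, using $n^{b+1}$ in total. Declare the planted case if the average of $Z$ exceeds $\bar g+\tau2^{-m}$. The runs are independent given $s$, so by Hoeffding's inequality this test succeeds with probability $1-o(1)$. This contradicts Assumption 2. ∎

## 6 Discussion

Under Assumption 2, an unknown link raises the regret exponent of polynomial-time algorithms from $1/2$ to $2/3$, although the statistical exponent stays at $1/2$. Several questions remain.

- Our bounds match only in the exponent of $T$. What is the optimal dependence on $K$ and $d$?
- The hard links change slope at very fine scales. How much smoothness is needed to recover $\sqrt T$ regret in polynomial time?
- The constant $\kappa$ in the lower bound depends on the regret bound being refuted. Does hardness persist for an absolute constant?

## References

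[1] S. Balakrishnan, N. Haghtalab, D. Hsu, B. Lee, E. Zhao. Panprediction: Optimal predictions for any downstream task and loss. arXiv, 2025.

[2] S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: The generalized linear case. NeurIPS, 2010.

[3] K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits: Online computation and hashing. NeurIPS, 2017.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[5] Y. Kang et al. Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv, 2025.

[6] D. Dey, S. Bhore, A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454.

[7] W. Ma, T. T. Cai. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

[8] Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.

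[9] N. Rajaraman, Y. Han. Interactive learning of single-index models via stochastic gradient descent. arXiv:2602.17876.

[10] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[11] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Online learning of halfspaces with Massart noise. arXiv, 2024.

[12] A. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[13] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[14] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[15] L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

[16] M. Qiao, E. Zhao. Truthfulness of decision-theoretic calibration measures. arXiv, 2025.

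[17] P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[18] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[19] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.

[20] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[21] H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT, 2023.

[22] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[23] V. Feldman. Distribution-independent evolvability of linear threshold functions. COLT, 2011.

[24] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification. arXiv:2006.04787.

[25] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

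[26] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.

[27] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

[28] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

[29] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[30] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.

## Appendix A: Deferred Proofs from Section 4

*Proof of Lemma 4.3.* Let $\Theta=\{\pm2^{-i}:1\le i\le\lceil\log_2(4\sqrt{1+T})\rceil\}$. For each test $c$ and each $\theta\in\Theta$, define
$$\omega_n(c,\theta)=\prod_{t\le n}\big(1+\theta c_t(p_t)(y_t-p_t)\big),\qquad\Phi_n=\sum_{c,\theta}\omega_n(c,\theta).$$
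At step $t$, let $F(p)=\sum_{c,\theta}\omega_{t-1}(c,\theta)\,\theta\,c_t(p)$, so that $|F|\le\Phi_{t-1}$. Forecast as follows.

- If $F(0)\le0$, forecast $0$.
- Otherwise, if $F(1)\ge0$, forecast $1$.
- Otherwise there are adjacent grid points with $F(p')>0\ge F(p'+1/T)$. Randomize between them so that $\mathbb EF(p)=0$.

In the first two cases, $F(p)(\eta_t-p)\le0$. In the third,
$$\mathbb E[F(p)(\eta_t-p)]=\mathbb E[F(p)(p'-p)]\le\Phi_{t-1}/T.$$
Since $\Phi_t-\Phi_{t-1}=F(p_t)(y_t-p_t)$, the process $\Phi_t(1+1/T)^{-t}$ is a nonnegative supermartingale.

Put $Q=\ln(2e\Phi_0T^3)=O(\log T)$. By Ville's inequality, with probability at least $1-T^{-3}/2$, all weights stay below $e^Q$. Write $V=\sum_{t\le n}c_t(p_t)^2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain, for all $c,\theta,n$,
$$\theta\sum_{t\le n}c_t(p_t)(y_t-p_t)\le\theta^2V+Q.$$

By Hoeffding's lemma, $\exp(\theta\sum_{t\le n}c_t(p_t)(\eta_t-y_t)-\theta^2V)$ is also a supermartingale in $n$. By Ville's inequality and a union bound, all these processes stay below $e^Q$ with probability at least $1-T^{-3}/2$. Adding the two bounds gives
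$$\theta\sum_{t\le n}c_t(p_t)r_t\le2\theta^2V+2Q.$$
Choose $\theta$ with the sign of the sum and with $\frac14\le|\theta|\sqrt{1+V}\le\frac12$. This proves the claim with $B=1+8Q$.

For the tests (5), all quantities are rationals of polynomial bit length, so the forecaster runs in polynomial time. ∎

## Appendix B: Deferred Proofs from Section 5

*Proof of Lemma 5.1.* For $\tau<1/(2b)$, take the nodes $\nu_0=\tau$ and $\nu_i=i/b$ for $1\le i\le b$. Let $P$ be uniform on them. Its mean is at least $1/2$. Let $l_0,\dots,l_b$ be the Lagrange polynomials of these nodes, and set
$$P_\theta(\nu_i)=(1-\theta)\,l_i(-\tau)+\frac\theta{b+1}.$$
Interpolation is exact up to degree $b$, so these weights sum to one and have the required moments. As $\tau\to0$, we have $l_0(-\tau)\to1$ and $l_i(-\tau)\to0$ for $i\ge1$. Choose a rational $\tau$ small enough that every $l_i(-\tau)\ge-1/(m(b+1))$. Then all weights are nonnegative for $\theta\ge1/m$. ∎

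*Proof of Lemma 5.2.* The cell has at most $4T/N$ rewards $y_i$, each belonging to an arm $a_i\in\{\pm1\}$. We have
$$\Lambda_g=\prod_i(1+g\xi_i),\qquad\xi_i=\frac{a_i\Delta(y_i-\mu_j)}{\mu_j(1-\mu_j)}.$$
Here $|\xi_i|\le4\Delta$, and our parameters satisfy $(4T/N)(4\Delta)^2\le n^{-2}$.

(a) At gap zero, the $\xi_i$ are independent with mean zero. Their elementary symmetric polynomials $e_l$ are therefore orthogonal, and $\mathbb Ee_l^2\le n^{-2l}$. Since $\Lambda_G=\sum_l\mathbb E_G[g^l]\,e_l$,
$$\mathbb E(\Lambda_G-\Lambda_{G'})^2\le4\sum_{l>q}n^{-2l}\le8n^{-2q-2}.$$
The total variation bound follows by Cauchy–Schwarz.

(b) At any gap in $[-1,1]$, the $\xi_i$ are independent and $|\mathbb E\sum_i\xi_i|\le n^{-2}$. By Hoeffding's inequality, $|\sum_i\xi_i|\le n^{-1/2}+n^{-2}$ except with probability $2e^{-n/2}$. Finally, $|\ln\Lambda_g-g\sum_i\xi_i|\le\sum_i\xi_i^2\le n^{-2}$ for all $|g|\le1$. ∎
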